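# Vertex Rigidity: Limits of Exact Score-Box Optimization via a Classification of Attention Normalizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Vertex-Softmax certifies an attention row by minimizing a weighted softmax over a box of scores. It is exact because a minimizer lies at a vertex, and fast because sorting leaves only $K+1$ vertices to test. We determine how far these properties extend among shift-invariant, permutation-equivariant normalizers. For $K\ge3$ tokens, with no regularity assumption, the vertex property holds exactly for the marginals of a softmax over $k$-element subsets, up to temperature and uniform mixing. For $K\ge4$, a smooth normalizer whose tokens strictly compete admits the sorting argument exactly when it has the cutoff form shared by sparsemax and entmax. Up to the same two modifications, softmax is the only continuous normalizer with both properties. The vertex property alone does not make the problem tractable: for $2\le k\le K-2$, exact optimization is NP-hard, and the $K+1$ sorted vertices have worst-case error $\Theta(1/k)$. The sorting argument does carry over to sparsemax, for which we give an exact $O(K\log K)$ solver.

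## 1 Introduction

An exact solver for one layer lets a verifier stop relaxing that layer. Rezazadeh and Gholami Davoodi (2026) obtained such a solver for softmax attention. Models also use sparse, truncated and subset-valued alternatives to softmax, so it is natural to ask which of them admit the same solver. The answer matters for soundness: a list of candidate minimizers that misses the optimum reports a margin that is too large.

**Table 1.** Score-box optimization on $K\ge4$ tokens. The first row is prior work. The two properties are defined in Section 2.

| Normalizer | Vertex-exact? | Sort-exact? | Exact optimization |
|---|---|---|---|
| Softmax | Yes | Yes | $O(K\log K)$ |
| $k$-subset softmax, $2\le k\le K-2$ | Yes | No | NP-hard |
| Sparsemax | No | Yes | $O(K\log K)$ |
| $\alpha$-entmax, $\alpha>1$ | No | Yes | One-dimensional search |

Given a normalizer $a$, coefficients $c\in\mathbb R^K$ and a score box $\mathcal B=\prod_j[\ell_j,u_j]$, the verifier needs

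$$\inf_{s\in\mathcal B}F_c(s),\qquad F_c(s)=c^\top a(s).\tag{1}$$

For softmax, the Vertex-Softmax paper proves two statements. Its vertex theorem says that (1) is attained at a vertex of $\mathcal B$. Its threshold theorem says that some optimal vertex takes upper endpoints on an initial segment of the tokens, ordered by increasing $c_j$, and lower endpoints elsewhere.

We prove converses to both. The vertex theorem has a short proof and might be expected to hold widely. In fact it forces an exponential formula for $a$, with one integer and two real parameters. The threshold theorem then eliminates every continuous case except softmax.

**Contributions.**

- We classify all normalizers that satisfy the vertex theorem, without assuming continuity or even measurability (Theorem 3.1).
- We classify the smooth competitive normalizers for which sorting reduces (1) to a path (Theorem 3.2), and all continuous normalizers that satisfy the threshold theorem (Corollary 3.3).
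- For the additional smooth normalizers allowed by the vertex theorem, we prove NP-hardness, an unconditional exponential lower bound on candidate lists, and a tight $\Theta(1/k)$ error bound for the threshold sweep (Theorems 4.1 and 4.2).
- We solve (1) exactly for sparsemax in $O(K\log K)$ operations (Proposition 4.3).

**Positioning.** Work on attention verification usually fixes the normalizer. Wei et al. (2023) construct convex bounds for softmax, and Liao et al. (2023) verify sparsemax transformers by mixed-integer programming. After Vertex-Softmax, Ataei (2026) extended exact optimization to softmax heads with a fixed query and showed that bilinear query–key scores make certification NP-hard. Our scores remain independent, so our hardness comes from the normalizer alone. We know of no earlier converse to either Vertex-Softmax theorem. The nearest classification results come from choice theory, beginning with Luce (1959), and are discussed in Appendix A.

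## 2 Problem Setup

A **normalizer** is a map $a$ from $\mathbb R^K$ to the probability simplex such that

$$a(s+t\mathbf 1)=a(s),\qquad a(\Pi s)=\Pi a(s)\tag{2}$$

for every real $t$ and permutation matrix $\Pi$. Boxes have finite endpoints, and $\ell_j=u_j$ is permitted.

**Table 2.** Notation.

| Symbol | Meaning |
|---|---|
| $s_{-i}$ | The vector $s$ with coordinate $i$ deleted |
| $y_j$ | The weight $e^{s_j}$ of token $j$ |
| $e_k(y)$ | The elementary symmetric polynomial of degree $k$ |
| $\operatorname{osc}(c)$ | $\max_jc_j-\min_jc_j$ |

Order the tokens by increasing $c_j$. For $0\le m\le K$, the *threshold vertex* $v^m$ has the first $m$ scores at their upper endpoints and the rest at their lower endpoints. The *sorted path* consists of the segments joining $v^0,v^1,\dots,v^K$ in order. We call $a$:

- **vertex-exact** if restricting (1) to the vertices never changes its value;
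- **sort-exact** if restricting (1) to the sorted path never changes its value;
- **threshold-exact** if restricting (1) to $v^0,\dots,v^K$ never changes its value.

The definitions range over all boxes and all $c$ with distinct entries. By continuity in $c$, they then hold for all $c$, with ties ordered arbitrarily. Each segment of the path is itself a box, so threshold exactness is equivalent to the other two properties together.

Two families will appear. For $0\le k\le K$ and $0<\beta<\infty$, the **subset softmax** is

$$\pi^{k,\beta}_j(s)=\frac{\sum_{|S|=k,\ j\in S}\exp\big(\beta\sum_{i\in S}s_i\big)}{\sum_{|S|=k}\exp\big(\beta\sum_{i\in S}s_i\big)}.$$

Its coordinates sum to $k$. The pointwise limit $\pi^{k,\infty}$ is hard top-$k$ selection, with ties shared equally. We write $\pi^k=\pi^{k,1}$, so $\pi^1$ is softmax. Taking complements of subsets gives

$$\pi^{K-k,\beta}(s)=\mathbf 1-\pi^{k,\beta}(-s).\tag{3}$$

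A **cutoff normalizer** has the form

$$a_j(s)=\psi(s_j-\tau),\qquad\text{where }\sum_j\psi(s_j-\tau)=1.$$

Here $\psi:\mathbb R\to[0,\infty)$ is continuous and nondecreasing, and a solution $\tau$ must exist for every $s$. By monotonicity, all solutions give the same $a(s)$. The choices $\psi(x)=e^x$, $x_+$ and $((\alpha-1)x)_+^{1/(\alpha-1)}$ give softmax, sparsemax (Martins and Astudillo, 2016) and $\alpha$-entmax (Peters et al., 2019).

## 3 Classification of Exact Normalizers

We state the results with their main ideas. Appendix B contains the proofs.

**Theorem 3.1 (Vertex rigidity).** *Let $K\ge3$. A normalizer is vertex-exact if and only if*

$$a(s)=\frac{1-\lambda}{K}\mathbf 1+\frac{\lambda}{k}\,\pi^{k,\beta}(s)\tag{4}$$

*for some $k\in\{1,\dots,K-1\}$, $\beta\in(0,\infty]$ and $\lambda\in\mathbb R$.*

Vertex exactness makes the output move along a straight segment when one score varies. After rescaling, the ends of this segment behave like conditioning on the absence or presence of that token. Conditioning on presence removes exactly one unit of mass from the other tokens, and this makes $k$ an integer. Consistency on three tokens then produces the exponential function.

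For the sorting property, call a $C^2$ normalizer *competitive* if $\partial a_j/\partial s_i<0$ everywhere whenever $i\ne j$.

**Theorem 3.2 (Sorting rigidity).** *Every cutoff normalizer is sort-exact. Conversely, for $K\ge4$, every competitive sort-exact normalizer is a cutoff normalizer.*

With the cutoff fixed, (1) is a fractional knapsack problem, which sorting solves. In the other direction, sort exactness on small boxes forces the Jacobian of $a$ to be diagonal minus rank one. The rank-one term integrates to a common cutoff.

**Corollary 3.3 (Threshold rigidity).** *Let $K\ge3$. A continuous normalizer is threshold-exact if and only if*

$$a(s)=\frac{1-\lambda}{K}\mathbf 1+\lambda\operatorname{softmax}(\beta s)$$

*for real $\lambda,\beta$ with $\lambda\beta\ge0$.*

For every other continuous normalizer, there are therefore coefficients and a box on which the threshold sweep gives a false certificate. To obtain one, take an instance where the sweep is inexact and add a suitable constant to all coefficients.

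## 4 Score-Box Optimization Beyond Softmax

Theorem 3.1 leaves open whether the cases $2\le k\le K-2$ have some other efficient vertex search. The next result excludes this unless $\mathrm P=\mathrm{NP}$.

**Theorem 4.1 (Hardness at the vertices).** *Let $a=\pi^k/k$ with $2\le k\le K-2$.*

1. *Fix any choice $k=k(K)$ in this range that is computable in time polynomial in $K$. Given $c\in\{-1,0,1\}^K$, rational endpoints $e^{\ell_j},e^{u_j}$ and a rational $\rho$, deciding whether $\min_{\mathcal B}F_c\le\rho$ is NP-complete.*
2. *There is a vector $c$ with distinct entries for which every list of upper/lower endpoint patterns that contains an optimal pattern for each box has at least $2^{\max\{k,K-k\}}$ members.*

Passing from $k=1$ to $k=2$ thus raises the length of a candidate list chosen from $c$ from at most $K+1$ to at least $2^{K-2}$. Tokens with equal coefficients can now have a preferred total weight, and reaching that total is a subset-sum problem.

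The threshold sweep remains useful as an approximation, and we can determine the order of its error.

**Theorem 4.2 (Error of the threshold sweep).** *Let $a=\pi^k/k$ with $2\le k\le K-2$. For every $c$ and $\mathcal B$,*

$$0\le\min_mF_c(v^m)-\min_{\mathcal B}F_c\le\frac{2\operatorname{osc}(c)}{k}.$$

*For each such $k$ and $K$, the difference exceeds $\operatorname{osc}(c)/(11k)$ on some instance with distinct coefficients.*

Subtracting $2\operatorname{osc}(c)/k$ therefore makes the sweep sound, and this uniform correction is optimal up to a constant factor.

For sparsemax, an exact solver must also inspect interior points of the sorted path. Only linearly many are needed, because the cutoff never decreases along the path.

**Algorithm 1. Sparsemax path solver**

1. Reindex so that $c_1\le\dots\le c_K$. Set $s=\ell$, compute its cutoff $\tau$, and put $S=\{j:s_j>\tau\}$.
2. Record $F=\sum_{j\in S}c_j(s_j-\tau)$.
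3. For $m=1,\dots,K$:
   - If $m\notin S$, set $s_m=\min\{u_m,\tau\}$, and add $m$ to $S$ if $s_m<u_m$.
   - While $s_m<u_m$:
     - Let $x$ be the least score in $S\setminus\{m\}$, or $\infty$ if this set is empty.
     - Put $\delta=\min\{u_m-s_m,\ |S|(x-\tau)\}$. Add $\delta$ to $s_m$ and $\delta/|S|$ to $\tau$.
     - If $\tau=x$, remove from $S$ one token other than $m$ with score $x$.
     - Record $F$.
4. Return the least recorded value.

**Proposition 4.3 (Exact sparsemax bound).** *Algorithm 1 computes (1) for sparsemax with $O(K\log K)$ arithmetic operations and comparisons.*

The soundness proof of Vertex-CROWN needs only nonnegative attention weights and a valid bound for each row. Algorithm 1 can therefore serve as its row solver for sparsemax attention.

## 5 Examples

**Sparsemax defeats vertex enumeration.** Take $s=(t,\frac12,\frac14,\frac14)$ with $t\in[0,\frac32]$, and $c=(0,-1,1,1)+\frac18\mathbf 1$.

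| $t$ | Sparsemax output | $F_c$ |
|---|---|---|
| $0$ | $(0,\frac12,\frac14,\frac14)$ | $1/8$ |
| $1$ | $(\frac34,\frac14,0,0)$ | $-1/8$ |
| $3/2$ | $(1,0,0,0)$ | $1/8$ |

Both vertices have positive margin, but an interior point has negative margin.

**Pairs defeat sorting.** Take $a=\pi^2/2$ and $c=(-1,0,0,1)+\frac13\mathbf 1$, with the tie ordered by index. Let the weights be $(3,x,x',\frac13)$, where $x\in[\frac13,1]$ and $x'\in[1,3]$. By (11) below, every threshold vertex has value $1/39$. The remaining vertex $(x,x')=(\frac13,3)$ has value $-1/177$.

**Other normalizers.** Theorem 3.1 settles further cases without calculation. Each map in (4) is analytic or takes finitely many values. For $\alpha>1$, entmax takes infinitely many values and is constant on an open set, so it is not vertex-exact. Softmax restricted to the top $k$ scores, with $2\le k<K$ and ties averaged, is discontinuous and takes infinitely many values. It is not vertex-exact either.

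## 6 Limitations

Both symmetries in (2) are needed. Without shift invariance, $a_j=\varphi(s_j)/\sum_i\varphi(s_i)$ is threshold-exact for every positive continuous increasing $\varphi$. Without equivariance, fixed positional biases can be added to the scores. We do not classify these larger families.

Small rows behave differently. For $K=2$, any normalizer that is monotone in $s_1-s_2$ is vertex-exact. For $K=3$, every competitive normalizer is sort-exact. The converse in Theorem 3.2 also assumes smoothness and strict competition, which Theorem 3.1 does not.

The hardness in Theorem 4.1 concerns exact optimization with numbers written in binary. It does not exclude an approximation scheme. Finally, all results concern one row with fixed coefficients and independent score intervals. We make no empirical claim about certified accuracy.

## 7 Conclusion

The two ingredients of Vertex-Softmax extend in different directions. Vertex exactness leads to subset softmax, and sorting leads to cutoff normalizers. Among continuous normalizers, the two properties meet only at softmax, up to temperature and uniform mixing. The vertex property alone leaves an NP-hard problem, while sorting reduces the problem to one dimension. Exact solvers for other normalizers should therefore start from the sorted path, as the sparsemax solver does.

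## A Extended Related Work

Threshold rules for weighted averages with uncertain weights also occur in hyperbolic programming (Hansen et al., 1991) and fuzzy systems (Karnik and Mendel, 2001). The sufficiency half of Theorem 3.1 uses the classical linear-fractional argument that Vertex-Softmax uses.

Luce's independence axiom, combined with translation invariance, is a known route to softmax (Luce, 1959; Breitmoser, 2021). We use that argument for three tokens. For larger $K$, vertex exactness does not imply Luce's axiom, and the subset family appears. This family is the marginal map of conditional Poisson sampling (Hájek, 1964), which is used for differentiable subset selection (Ahmed et al., 2023). Comparing it with independent sampling, as we do for Theorem 4.2, is Hájek's idea. Artstein-Avidan and Slomka (2017) prove related rigidity theorems for injective maps that carry lines in finitely many directions onto lines. Our maps are bounded and need not be injective, even modulo shifts.

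Cutoff normalizers arise from separable regularization (Blondel et al., 2020), and Fudenberg et al. (2015) axiomatize the corresponding choice model through menus. The link between rank-one cross effects and a common aggregate is familiar from demand theory (Pollak, 1972). Theorem 3.2 derives this structure from the location of minimizers. The reduction for Theorem 4.1 is related to the hardness of minimizing half-products (Badics and Boros, 1998).

## B Proof Details

### B.1 Proof of Theorem 3.1

Call a real function on $\mathbb R^n$ *line-monotone* if it is monotone on each line parallel to a coordinate axis. The direction may depend on the line. A function of one variable is monotone exactly when its value at $t$ lies between its values at $t_0$ and $t_1$ for all $t_0\le t\le t_1$. Hence line-monotonicity is preserved by pointwise limits.

A normalizer is vertex-exact if and only if every $F_c$ is line-monotone. For one direction, apply exactness to one-dimensional boxes with coefficients $\pm c$. For the other, start anywhere in the box and move the coordinates to endpoints one at a time.

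For finite $\beta$, the function $c^\top\pi^{k,\beta}$ is a ratio of affine functions of $e^{\beta s_i}$ with positive denominator. It is therefore line-monotone, and so is its limit as $\beta\to\infty$. This proves sufficiency. We now prove necessity.

*Step 1: symmetric scalar functions are constant.* We claim that a bounded, symmetric, shift-invariant, line-monotone function $\varphi:\mathbb R^n\to\mathbb R$ is constant.

For $n=1$ this is shift invariance. For $n\ge2$, the limits $\varphi(\pm\infty,z)$ exist and have the same four properties as functions of $z\in\mathbb R^{n-1}$. By induction they are constants $\varphi^\pm$. Negating $\varphi$ if necessary, assume $\varphi^-\le\varphi^+$. Then $\varphi$ is nondecreasing in its first coordinate, and by symmetry in every coordinate. Thus

$$\varphi(0)=\varphi\big((\min_js_j)\mathbf 1\big)\le\varphi(s)\le\varphi\big((\max_js_j)\mathbf 1\big)=\varphi(0).$$

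*Step 2: reduction to gates.* Call $f:\mathbb R^n\to\mathbb R^n$ *admissible* if it is bounded, satisfies (2), and $c^\top f$ is line-monotone for every $c$. For $n\ge2$, consider the limits $f(\pm\infty,z)$. Their first coordinates are constants $f^\pm$ by Step 1. Their remaining coordinates form admissible maps of $z$. Call $f$ a *gate* if $f^-=0$ and $f^+=1$.

A vertex-exact normalizer $a$ is admissible. If $a^-=a^+$, it is constant, and (4) holds with $\lambda=0$. Otherwise $(a-a^-\mathbf 1)/(a^+-a^-)$ is a gate. It therefore suffices to prove:

> Every gate on $n\ge3$ tokens is $\pi^{k,\beta}$ for some $1\le k\le n-1$ and $\beta\in(0,\infty]$.

The constant term in (4) then follows from $\mathbf 1^\top a=1$.

A gate $p$ takes values in $[0,1]^n$. Write

$$p(-\infty,z)=(0,A(z)),\qquad p(+\infty,z)=(1,B(z)).$$

By Step 1, $\mathbf 1^\top p$ is constant, so

$$\mathbf 1^\top A=\mathbf 1^\top p=1+\mathbf 1^\top B.\tag{5}$$

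If $c$ is orthogonal to $p(+\infty,z)-p(-\infty,z)$, then $c^\top p(t,z)$ is monotone in $t$ with equal limits, and is constant. Hence $p(t,z)$ lies on the line through the two limits. Its first coordinate identifies its position on this line. By equivariance, for every $i$,

$$p_{-i}(s)=(1-p_i(s))\,A(s_{-i})+p_i(s)\,B(s_{-i}).\tag{6}$$

For $1\le k\le n-1$, the map $\pi^{k,\beta}$ is a gate whose limits are $A=\pi^{k,\beta}$ and $B=\pi^{k-1,\beta}$ on $n-1$ tokens. This includes $\beta=\infty$.

*Step 3: the limits are gates or constants.* Let $n\ge3$. Apply (6) with $i=2$ at $s=(x,t,w)$, where $w\in\mathbb R^{n-2}$, and let $x\to\pm\infty$. With $A$ and $B$ evaluated at $(t,w)$ unless indicated otherwise, we obtain

$$(1,B_{-1})=(1-B_1)\,A(+\infty,w)+B_1\,B(+\infty,w),\tag{7}$$

$$(0,A_{-1})=(1-A_1)\,A(-\infty,w)+A_1\,B(-\infty,w).\tag{8}$$

All entries lie in $[0,1]$, so the first coordinates give

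$$(1-B_1)(1-A^+)=B_1(1-B^+)=0,\qquad(1-A_1)A^-=A_1B^-=0.$$

If $B_1\equiv1$, equivariance gives $B\equiv\mathbf 1$, which contradicts (5). Similarly $A_1\not\equiv0$. Hence $A^+=1$ and $B^-=0$. The other two identities now show that $A$ is a gate or identically $\mathbf 1$, and that $B$ is a gate or identically $0$.

*Step 4: three tokens.* Applied on two tokens, (5) shows that every two-token gate has coordinate sum $1$. For $n=3$, it follows from (5) that $A$ and $B$ cannot both be gates. So $B\equiv0$ or $A\equiv\mathbf 1$. Replacing $p(s)$ by the gate $\mathbf 1-p(-s)$ exchanges these cases. By (3), we may assume $B\equiv0$.

Then $\mathbf 1^\top p=\mathbf 1^\top A=1$, so $A$ is a gate. Put $g(x)=A_1(x,0)$. This function is nondecreasing, has limits $0$ and $1$, and satisfies $g(x)+g(-x)=1$. For $x\ge0$, define $r(x)=g(-x)/g(x)$. Then $r$ is nonincreasing, $r(0)=1$ and $r(\infty)=0$.

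Take $s=(x+t,t,0)$ with $x,t\ge0$. The three instances of (6) give

$$p_2=r(x)p_1,\qquad p_3=r(t)p_2,\qquad p_3=r(x+t)p_1.$$

Since the coordinates sum to $1$, we have $p_1>0$. Therefore $r(x+t)=r(x)r(t)$.

If $r$ never vanishes, $\log r$ is monotone and additive, so $r(x)=e^{-\beta x}$ with $0<\beta<\infty$. If $r(x_0)=0$, then $r(x_0/m)=0$ for every positive integer $m$. By monotonicity $r$ then vanishes on $(0,\infty)$, and we set $\beta=\infty$. In both cases $p(s)$ is proportional to $(1,r(x),r(x+t))$. By (2), $p=\pi^{1,\beta}$ everywhere.

*Step 5: induction.* Let $n\ge4$. Step 3, the induction hypothesis and (5) give

$$A=\pi^{k,\beta},\qquad B=\pi^{k-1,\beta'}$$

on $n-1$ tokens, for some $1\le k\le n-1$. If $k\in\{1,n-1\}$, one of these maps is constant, and we may take $\beta=\beta'$.

Otherwise let $t\to-\infty$ in (7). Since $B_1\to0$, we get $\pi^{k-1,\beta'}(w)=\pi^{k-1,\beta}(w)$ on $n-2$ tokens. At $w=(1,0,\dots,0)$, the first coordinate of the right side has odds $e^\beta(k-1)/(n-k-1)$, interpreted as $\infty$ when $\beta=\infty$. Thus $\beta=\beta'$ here too.

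The gates $p$ and $\pi^{k,\beta}$ now satisfy (6) with the same $A$ and $B$. Fix $s$ and put $d=p(s)-\pi^{k,\beta}(s)$. Subtraction gives

$$d_{-i}=d_i\,(B-A)(s_{-i})\qquad\text{for every }i.$$

Entries of $B-A$ have absolute value at most $1$, so all $|d_i|$ are equal. If $d\ne0$, every entry of $(A-B)(s_{-1})$ is therefore $\pm1$.

For finite $\beta$ this is impossible, because at least one of $A,B$ has all its entries in $(0,1)$. For $\beta=\infty$, hard top-$k$ weights are nondecreasing in $k$, so $A\ge B$. Then $\mathbf 1^\top(A-B)=n-1$, which contradicts (5). Hence $d=0$. ∎

### B.2 Proof of Theorem 3.2

*Step 1: cutoff normalizers are sort-exact.* Assume $c_1\le\dots\le c_K$, and take $s\in\mathcal B$ with cutoff $\tau$. The continuous function $x\mapsto\sum_j\psi(x_j-\tau)$ is at most $1$ at $\ell$ and at least $1$ at $u$. It equals $1$ at some point $x$ of the sorted path, say on the segment where coordinate $m$ varies.

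Then $\tau$ is also a cutoff for $x$. Thus $a_j(x)\ge a_j(s)$ for $j<m$, and $a_j(x)\le a_j(s)$ for $j>m$. Since both outputs sum to $1$,

$$F_c(x)-F_c(s)=\sum_j(c_j-c_m)\big(a_j(x)-a_j(s)\big)\le0.$$

*Step 2: sorting constrains the gradient.* If $a$ is $C^1$ and sort-exact, there are no $s,c,i,j$ with

$$c_i\le c_j,\qquad\partial_iF_c(s)>0>\partial_jF_c(s).\tag{9}$$

Suppose otherwise. After perturbing $c$, we may assume its entries are distinct and $c_i<c_j$. Take a small box around $s$ in which only coordinates $i,j$ vary and the two signs persist. Its unique minimizer has $s_i=\ell_i$ and $s_j=u_j$. The sorted path raises $i$ before $j$, so it misses this point. The path is compact, which contradicts sort exactness.

*Step 3: factorization of the Jacobian.* Let $a$ be competitive and sort-exact, with $K\ge4$. Put $w_{il}=-\partial_ia_l>0$ for $i\ne l$. When $c_i=c_j=0$, Step 2 shows that

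$$\sum_{l\notin\{i,j\}}w_{il}c_l\quad\text{and}\quad\sum_{l\notin\{i,j\}}w_{jl}c_l$$

never have strictly opposite signs. These linear forms are therefore proportional, so $r_{ij}=w_{il}/w_{jl}$ does not depend on $l\notin\{i,j\}$.

For distinct $i,j,m$, choosing $l$ outside all three gives $r_{ij}r_{jm}=r_{im}$. Also $r_{ij}r_{ji}=1$. Hence $r_{ij}=\theta_i/\theta_j$ for a unique positive probability vector $\theta(s)$, which is $C^1$ and equivariant.

It follows that $\gamma_l=w_{il}/\theta_i>0$ does not depend on $i\ne l$. Shift invariance gives $\partial_la_l=\sum_{i\ne l}w_{il}=\gamma_l(1-\theta_l)$. With $\omega=\sum_i\theta_i\,ds_i$, we have shown

$$da_l=\gamma_l\,(ds_l-\omega).\tag{10}$$

*Step 4: integration.* Exterior differentiation of (10) gives $\gamma_l\,d\omega=d\gamma_l\wedge(ds_l-\omega)$. Therefore $d\omega\wedge(ds_l-\omega)=0$ for every $l$. The forms $ds_l-\omega$ span a space of dimension $K-1\ge3$. A two-form whose wedge with each of three independent one-forms vanishes is zero, so $d\omega=0$.

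Write $\omega=d\tau$ on $\mathbb R^K$, with $\tau(0)=0$. By the properties of $\theta$, the function $\tau$ is symmetric, has positive partial derivatives, and satisfies $\tau(s+t\mathbf 1)=\tau(s)+t$.

*Step 5: a single response function.* Put $h(s)=s_1-\tau(s)$, so that $da_1=\gamma_1\,dh$. Both $a_1$ and $h$ are shift-invariant, so we may restrict to $s=(0,z)$.

Fix $z_0\in\mathbb R^{K-1}$. For every $z$, the function $t\mapsto h(0,z+t\mathbf 1)$ has negative derivative. It attains the value $h(0,z_0)$, because $z+t\mathbf 1$ is coordinatewise below $z_0$ for very negative $t$ and above it for large $t$. The unique solution $t(z)$ is $C^1$ by the implicit function theorem.

The map $z\mapsto z+t(z)\mathbf 1$ thus sends $\mathbb R^{K-1}$ onto the level set of $h$ through $z_0$. Its composition with $a_1$ has zero derivative. Hence $a_1$ is constant on each level set, and $a_1=\psi(h)$ for some $\psi$.

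The line $z=t\mathbf 1$ meets every level set, and both $h$ and $a_1$ are continuous and strictly decreasing along it. So $\psi$ is continuous and increasing on an open interval, with values in $[0,1]$. Extend it to $\mathbb R$ by its limiting values. Symmetry gives $a_j=\psi(s_j-\tau(s))$ for all $j$. ∎

### B.3 Proof of Corollary 3.3

Let $a$ be continuous, nonconstant and threshold-exact. Theorem 3.1 gives (4) with $\lambda\ne0$, and continuity gives $\beta<\infty$.

At $s=0$, the Jacobian of $\pi^{k,\beta}$ is a positive multiple of $I-\mathbf 1\mathbf 1^\top/K$. If $\lambda<0$, the smallest and largest entries of a nonconstant $c$ satisfy (9). Hence $\lambda>0$.

After rescaling scores, the lower bound in Theorem 4.2, proved independently below, excludes $2\le k\le K-2$. The case $k=1$ has the stated form with both parameters positive. By (3), the case $k=K-1$ has the stated form with both parameters negative.

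Conversely, softmax is vertex-exact and sort-exact, hence threshold-exact. This covers positive $\lambda,\beta$. For negative $\lambda,\beta$, apply it to $-c$ and the box $\beta\mathcal B$. Reversing both the coefficient order and the endpoints preserves the set of threshold vertices. If $\lambda\beta=0$, the normalizer is constant. ∎

### B.4 Proof of Theorem 4.1

We work with $c^\top\pi^k=kF_c$. Membership in NP follows from vertex exactness, since elementary symmetric polynomials can be evaluated in polynomial time.

*Step 1: an identity for pairs.* Take two fixed tokens with coefficients $-1,+1$ and respective weights $y_->y_+$. Add $n\ge2$ tokens with coefficient $0$ and weights $y=(y_1,\dots,y_n)$. Put $T=\sum_iy_i$. Summing over pairs gives

$$c^\top\pi^2=\frac{(y_+-y_-)T}{y_-y_++(y_-+y_+)T+e_2(y)}=-\frac{y_--y_+}{y_-+y_++H},\qquad H=\frac{y_-y_++e_2(y)}{T}.\tag{11}$$

The objective is strictly increasing in $H$.

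*Step 2: encoding a signed sum.* Given positive integers $b_1,\dots,b_n$ and an integer $z$ with $|z|\le\sum_ib_i$, set

$$M=4\sum_ib_i,\qquad T_0=nM+z,\qquad P=\tfrac12\Big(T_0^2-nM^2+\sum_ib_i^2\Big).$$

Since $T_0\ge(n-\frac14)M$ and $n\ge2$, we have $P>M^2/2>1$. Choose $y_-=P$, $y_+=1$ and $y_i\in[M-b_i,M+b_i]$.

At a vertex, $y_i=M+\sigma_ib_i$ with $\sigma_i=\pm1$, so

$$\sum_iy_i^2=2MT-nM^2+\sum_ib_i^2.$$

Using $2e_2(y)=T^2-\sum_iy_i^2$, we obtain

$$H=\frac{T^2-2MT+T_0^2}{2T}=T_0-M+\frac{\big(\sum_i\sigma_ib_i-z\big)^2}{2T}.\tag{12}$$

Thus $H=T_0-M$ if $\sum_i\sigma_ib_i=z$. Otherwise $H\ge T_0-M+1/(4nM)$, since $T\le2nM$. Substituting these two numbers into (11) gives rationals $f_0<f_1$ of polynomial bit length. Taking $z=0$ reduces the NP-complete problem Partition (Karp, 1972) to the case $k=2$.

*Step 3: padding.* Consider an instance from Step 1 on $N=n+2$ tokens, with all weights in $[1/Y,Y]$. Suppose $2\le k\le K-N+2$. Add $k-2$ heavy tokens of fixed weight $W\ge1$ and $K-N-k+2$ light tokens of fixed weight $1/W$. Give all of them coefficient $0$.

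The $k$-sets that contain every heavy token and no light token have total weight at least $W^{k-2}Y^{-2}$. Conditioning on these sets gives the original distribution on pairs. Every other $k$-set has weight at most $W^{k-3}Y^N$. The coefficients of any set sum to a number in $[-1,1]$. Uniformly over the box, padding therefore changes the objective by at most

$$2^{K+1}Y^{N+2}/W.\tag{13}$$

A value of $W$ with polynomial bit length makes this smaller than $(f_1-f_0)/2$. The threshold $(f_0+f_1)/2$ then still separates the two cases.

Take $K=2N$. If $k(K)\le N$, the padding applies. Otherwise build the instance for $K-k(K)$, and negate its coefficients and scores. By (3) and $c^\top\mathbf 1=0$, the objective is unchanged. This proves part 1.

*Step 4: exponentially many candidates.* By (3), assume $k\le K-k$. Take $n=K-k$ and $b_i=2^i$, so that all signed sums are distinct. For each $\sigma\in\{\pm1\}^n$, apply Steps 2 and 3 with $z=\sum_i\sigma_ib_i$. By (12), every optimal endpoint pattern agrees with $\sigma$ on the $n$ varying tokens.

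These $2^n$ instances share the same $c$. The comparisons involved are strict and finite in number, so they survive a small perturbation that makes the entries of $c$ distinct. This proves part 2. ∎

### B.5 Proof of Theorem 4.2

We use two facts about a sum of independent Bernoulli variables. Its mass function is log-concave, by Newton's inequalities. Each of its modes is within distance $1$ of its mean (Darroch, 1964).

*Step 1: comparison with a cutoff normalizer.* Let $\varsigma(x)=1/(1+e^{-x})$. For $0<r<K$, define $q^r_j(s)=\varsigma(s_j-\tau_r)$, with $\tau_r$ chosen so that the coordinates sum to $r$. Then $q^k\le q^{k+1}$ coordinatewise. We show that also $\pi^k\le q^{k+1}$.

Fix $j$ and define $t$ by $e^{-t}=e_{k-1}(y_{-j})/e_k(y_{-j})$. The odds of $\pi^k_j$ are $y_je^{-t}$, so $\pi^k_j=\varsigma(s_j-t)$.

Let $X$ be a sum of independent Bernoulli variables with means $\varsigma(s_l-t)$ for $l\ne j$. Then $\Pr[X=r]$ is proportional to $e_r(y_{-j})e^{-rt}$, so the probabilities at $k-1$ and $k$ are equal and positive. By log-concavity, $k-1$ is a mode. Hence $\mathbb EX\le k$, and

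$$\sum_{l=1}^K\varsigma(s_l-t)\le k+1.$$

This gives $t\ge\tau_{k+1}$, and so $\pi^k_j\le q^{k+1}_j$.

Both $q^{k+1}-\pi^k$ and $q^{k+1}-q^k$ are therefore probability vectors. For every $s$,

$$\big|c^\top\pi^k(s)-c^\top q^k(s)\big|\le\operatorname{osc}(c).\tag{14}$$

*Step 2: the upper bound.* The map $q^k/k$ is a cutoff normalizer. Given $s\in\mathcal B$, Step 1 of Section B.2 supplies a point $x$ of the sorted path with $c^\top q^k(x)\le c^\top q^k(s)$. Applying (14) twice gives

$$c^\top\pi^k(x)\le c^\top\pi^k(s)+2\operatorname{osc}(c).$$

By vertex exactness, one endpoint of the segment containing $x$ does at least as well as $x$. That endpoint is a threshold vertex. Dividing by $k$ proves the bound.

*Step 3: the lower bound.* Take $c=(-1,0,0,1)$ and weights $(3,x,x',\frac13)$, with $x\in[\eta,1]$ and $x'\in[1,1/\eta]$. Equation (11) becomes

$$c^\top\pi^2=-\frac8{10+3H},\qquad H=\frac{1+xx'}{x+x'}.$$

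If token 2 precedes token 3, every threshold vertex has $x=1$ or $x'=1$. There $H=1$, and the value is $-8/13$. At $(x,x')=(\eta,1/\eta)$, the value tends to $-4/5$ as $\eta\to0$. The gap tends to

$$\frac{12}{65}>\frac2{11}=\frac{\operatorname{osc}(c)}{11}.$$

Fix $\eta$ for which the gap exceeds $2/11$. Pad to the required $k$ and $K$ as in Section B.4, with (13) small enough to preserve this inequality. Then perturb $c$ slightly so that its entries are distinct and $c_2<c_3$. Dividing by $k$ finishes the proof. ∎

### B.6 Proof of Proposition 4.3

Algorithm 1 traverses the sorted path while maintaining

$$s_j\ge\tau\ \ (j\in S),\qquad s_j\le\tau\ \ (j\notin S),\qquad\sum_{j\in S}(s_j-\tau)=1.$$

Raising an inactive score as far as $\tau$ preserves these conditions and leaves the output unchanged. So does inserting or removing a token whose score equals $\tau$. Within the while loop, the two increments preserve the sum, $s_m-\tau$ does not decrease, and the choice of $\delta$ keeps the other active scores at or above $\tau$.

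Thus $\tau$ is always the sparsemax cutoff, and the recorded quantity is $F_c(s)$. It is affine along each move, so the least recorded value is the minimum on the path. By Theorem 3.2, this is the minimum on the box.

After initialization, a token enters $S$ only during its own turn. There are consequently at most $2K$ removals. Each iteration of the while loop removes a token or finishes a turn, so there are at most $3K$ iterations.

Store the active scores in a balanced search tree, and maintain $|S|$, $\sum_{j\in S}c_j$ and $\sum_{j\in S}c_js_j$. Each iteration then costs $O(\log K)$. Sorting $c$, and sorting $\ell$ to find the initial cutoff, cost $O(K\log K)$. ∎
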